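# ON LEARNING THE REGULARIZER: RANDOMIZED ACCELERATION FOR QUADRATIC COSTS AND LINEAR SYSTEMS IN EVERY NORM

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study quadratic costs on $\mathbb R^d$ that are smooth and strongly convex, with condition number $\kappa$, in a known but arbitrary norm. Mirror descent and its accelerated variants use a regularizer fixed in advance, and their complexity contains a factor that depends on the geometry of the norm. We show that random queries reduce this factor to a polylogarithm. In every norm, $O(\sqrt\kappa\,\mathrm{polylog}(d\kappa))$ exact gradient queries suffice to learn a quadratic regularizer relative to which the cost has condition number at most $16\kappa$. More generally, a linear system with condition number $\chi$ between any two known norms can be preconditioned to Euclidean condition number $4\chi$, using $O(\chi\,\mathrm{polylog}(d\chi))$ products with the matrix and its transpose. Randomization is necessary. For some norms, deterministic methods need $\Omega(\kappa)$ gradient queries in dimension polynomial in $\kappa$, and for others they need $d^{\Omega(1)}$ products even when $\chi$ is constant. We also obtain, for time-varying quadratic costs, a squared-path-length bound on the dynamic regret whose constants do not depend on the norm. All bounds count queries, not arithmetic operations.

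## 1 INTRODUCTION

Mirror descent adapts first-order optimization to a non-Euclidean norm through a regularizer. In online optimization, a learner submits a decision $x_t$, queries the gradient of a cost $f_t$, and tries to track its minimizer $x_t^*$. Its dynamic regret is often compared with the squared path length:

$$\mathrm{Reg}_T^d=\sum_{t=1}^T\big(f_t(x_t)-f_t(x_t^*)\big),\qquad S_T=\sum_{t=1}^T\|x_t^*-x_{t-1}^*\|^2,$$

where $x_0^*=x_1$. Eshraghi & Liang (2020) analyze Online Multiple Mirror Descent (OMMD), which makes $M$ gradient queries per round. Their regularizer is 1-strongly convex and $L_r$-smooth, and they stress that the learner is free to design it.

This freedom is limited if the design must precede the queries. Suppose that the costs are $L$-smooth and $\mu$-strongly convex in the norm, and let $\kappa=L/\mu$. The strong convexity guaranteed relative to the regularizer is only $\mu/L_r$. The analysis of OMMD then asks for order $\kappa L_r\log(2L_r)$ queries per round, and acceleration replaces $\kappa L_r$ by $\sqrt{\kappa L_r}$. The constant $L_r$ is at least the squared Banach–Mazur distance from the norm to the Euclidean norm, which can be as large as $\kappa$. In that case the accelerated guarantee is no better than that of steepest descent.

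In this work, we ask whether the learner can remove this factor by learning the regularizer from the queries. For quadratic costs, the answer depends on whether it may randomize. A randomized learner attains the Euclidean complexity in every norm, up to polylogarithmic factors, while a deterministic learner does not. The same holds for general linear systems, where the gap is exponential.

| Problem | Randomized, every norm | Deterministic, some norms |
|---|---|---|
| Quadratic cost, constant relative accuracy | $O(\sqrt\kappa\log^9(2d\kappa))$ | $\Omega(\kappa)$, with $d=\mathrm{poly}(\kappa)$ |
| Linear system, relative error $1/10$ | $O(\chi\log^9(2d\chi))$ | $\Omega(d^{1/6})$, with $\chi=130$ |

The upper bounds are our main contribution. They assume no symmetry, uniform convexity or other structure of the norm, and no prescribed family of preconditioners.

## 2 RANDOMIZED REGULARIZER LEARNING

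In this section, we describe Randomized Regularizer Learning (RRL). We present it for general linear maps and later specialize it to quadratic costs.

### 2.1 PRELIMINARIES

We write $\|\cdot\|_2$ for the Euclidean norm of a vector and the spectral norm of a matrix.

*Definition 1*: A matrix $A\in\mathbb R^{d\times d}$ is $\chi$-conditioned from $\|\cdot\|_X$ to $\|\cdot\|_Y$ if

$$\|x\|_X\le\|Ax\|_Y\le\chi\|x\|_X,\quad\forall x.$$

Other known upper and lower bounds reduce to this form by scaling.

*Definition 2*: The class $\mathcal Q(\mu,L)$ consists of the quadratic functions whose Hessian $H$ satisfies $\mu\|x\|^2\le x^\top Hx\le L\|x\|^2$ for all $x$.

The learner knows the norms and the constants in these definitions. A query returns $Aw$ or $A^\top w$ in the first setting and $\nabla f(w)$ in the second, at any $w\in\mathbb R^d$. Answers are exact, and other computation is not charged.

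By John's theorem, for $j\in\{X,Y\}$ there is an invertible matrix $J_j$ with $\|J_jx\|_2\le\|x\|_j\le\sqrt d\|J_jx\|_2$. For the Euclidean norm we take $J_j=I$.

### 2.2 PRECONDITIONING WITH RRL

RRL maintains two changes of coordinates, $R_X$ and $R_Y$. Define

$$B=R_Y^{-1}AR_X,\qquad N_j(z)=\|R_jz\|_j,\qquad \Theta_j=\tfrac12\ln(R_j^\top J_j^\top J_jR_j).$$

Then

$$N_X(z)\le N_Y(Bz)\le\chi N_X(z),\qquad \|e^{\Theta_j}z\|_2\le N_j(z)\le\sqrt d\,\|e^{\Theta_j}z\|_2.\tag{1}$$

The goal is to move all singular values of $B$ into $[1/2,2\chi]$.

For a failure probability $\delta\in(0,1)$, set

$$\Lambda=C_1\ln\frac{2d\chi}{\delta},\qquad q=2\lceil C_0\Lambda^2\rceil,\qquad \eta=\frac1{144q\Lambda^2},\qquad \nu=\frac{\eta}{44\Lambda}.$$

Here $C_0$ is a large absolute constant, and $C_1$ is sufficiently large given $C_0$. In particular, every fixed polynomial in $d,\chi,q,\Lambda$ that occurs below is at most $e^{\Lambda/4}$.

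Singular values that are too large or too small are selected by the filters

$$h_+(\sigma)=\big(\sigma/(2\chi)\big)^q,\qquad h_-(\sigma)=\big(1+(2\sigma)^{2q}\big)^{-1/2}.$$

Let $p$ be an even polynomial of degree $O(\chi\Lambda^3)$ with $|p-h_-|\le e^{-\Lambda}$ on $[0,4\chi]$; see App. A. Put $G_X=B^\top B$ and $G_Y=BB^\top$. Since $h_+$ and $p$ are even polynomials, applying $h_+(G_j^{1/2})$ or $p(G_j^{1/2})$ requires only products with $G_j$.

The update uses one function built from the known norm. For $(N,\Theta)=(N_j,\Theta_j)$, let $\Pi_s$ be the spectral projection of $\Theta$ onto $[s-\Lambda,s+\Lambda]$. Define

$$E_s^N(x)=\min_z\big\{\|x-z\|_2^2+e^{-2s}N(z)^2\big\},\qquad \Psi_j(x)=x^\top(\Theta-\Lambda I)x+\int_{\mathbb R}E_s^N(\Pi_sx)\,ds.\tag{2}$$

If $N(z)=\|e^\Theta z\|_2$, then $E_s^N(x)=x^\top(I+e^{2(sI-\Theta)})^{-1}x$ and $\Psi_j(x)=x^\top\Theta x$. Thus $\Psi_j$ extends the matrix logarithm to general norms.

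---

**Algorithm 1** Randomized Regularizer Learning

**Input:** the two norms, $\chi$, $\delta$, and query access to $A$.
**Output:** $R_X,R_Y$.

1. Set $R_X=J_X^{-1}/\sqrt d$ and $R_Y=J_Y^{-1}$.
2. Repeat $n_0=\lceil2\Lambda/\nu\rceil$ times:
   - Independently draw $j\in\{X,Y\}$ and $\tau\in[0,1]$ uniformly, and $g,g'\sim\mathcal N(0,I)$.
   - Compute $\xi=\sqrt\tau\,h_+(G_j^{1/2})g+\sqrt{1-\tau}\,p(G_j^{1/2})g'$.
   - Set $W_j=\frac12\nabla^2\Psi_j(\xi)$, and replace $R_j$ by $R_je^{-\eta W_j}$.

---

The Hessian exists almost surely, by Lemma 8 below. The reason for the update is as follows. If the singular values of $B$ are too widely spread, the known norms distinguish random vectors from the two ends of the spectrum. Gaussian interpolation converts this nonlinear test into a quadratic one, namely the Hessian of the test at a random mixture of the two vectors. A single filtered vector can therefore correct the coordinates in many directions at once.

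## 3 THEORETICAL RESULTS

We measure progress by the following function of the singular values $\sigma_i$ of $B$:

$$F(B)=\sum_{i=1}^d\Big[\big(\sigma_i/(2\chi)\big)^{2q}+\ln\big(1+(2\sigma_i)^{-2q}\big)\Big].$$

If $F(B)<\ln2$, all singular values lie in $[1/2,2\chi]$. The first lemma bounds the effect of one iteration.

**Lemma 1** *Assume that $A$ is $\chi$-conditioned. Throughout RRL, $\|\Theta_X\|_2,\|\Theta_Y\|_2\le2\Lambda$. If the current matrix satisfies $F(B)\le e^{2\Lambda}$, then, conditionally on the past, the next matrix $B'$ satisfies*

$$\mathbb E F(B')\le(1-\nu)F(B)+\nu e^{-\Lambda/2}.$$

Lemma 1 is proved in App. B. It leads to our main result.

**Theorem 2** *Let $A$ be $\chi$-conditioned between any two known norms on $\mathbb R^d$. RRL makes $O(\chi\log^9(2d\chi/\delta))$ queries. With probability at least $1-\delta$, all singular values of $R_Y^{-1}AR_X$ lie in $[1/2,2\chi]$.*

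**Corollary 3** *Under the same conditions, for any $b$ and $\epsilon\in(0,1)$, a randomized method finds $\hat x$ with $\|\hat x-A^{-1}b\|_X\le\epsilon\|A^{-1}b\|_X$, with probability at least $1-\delta$, using*

$$O\big(\chi[\log^9(2d\chi/\delta)+\log(1/\epsilon)]\big)$$

*queries.*

The proofs of Theorem 2 and Corollary 3 are given in App. C.

*Remark 1.* A perfect preconditioner always exists, but it has order $d^2$ parameters. For constant $\chi$, RRL observes only $d\,\mathrm{polylog}(d)$ numbers, so it cannot in general reconstruct $A$. Theorem 2 shows that the norms supply the rest of what a good preconditioner needs.

For quadratic costs, the output of RRL defines a regularizer. Below, $D_f$ denotes the Bregman divergence of $f$.

**Theorem 4** *Let $f\in\mathcal Q(\mu,L)$ for any known norm on $\mathbb R^d$. With $O(\sqrt\kappa\log^9(2d\kappa/\delta))$ gradient queries, RRL produces a quadratic regularizer $r$ that satisfies, with probability at least $1-\delta$,*

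$$\tfrac\mu4D_r(x,y)\le D_f(x,y)\le4LD_r(x,y),\quad\forall x,y.$$

*On this event, for any known closed convex set $\mathcal X$ and any $x_0\in\mathcal X$, a further $O(\sqrt\kappa\log(2/\epsilon))$ queries give $\hat x\in\mathcal X$ with*

$$f(\hat x)-\min_{\mathcal X}f\le\epsilon\big(f(x_0)-\min_{\mathcal X}f\big).$$

**Corollary 5** *Let $f_1,\dots,f_T\in\mathcal Q(\mu,L)$ be fixed in advance, with Hessians that may change in every round, and let $x_t^*$ minimize $f_t$ over $\mathcal X$. A randomized learner with $M=O(\sqrt\kappa\log^9(2d\kappa))$ queries per round achieves*

$$\mathbb E\,\mathrm{Reg}_T^d\le4LS_T+\frac1L\sum_{t=1}^T\|\nabla f_t(x_t^*)\|_*^2,$$

*where $\|\cdot\|_*$ is the dual norm. The last sum vanishes when the minimizers are interior.*

Theorem 4 and Corollary 5 are proved in App. D.

*Remark 2.* The exponent of $\kappa$ in the minimization guarantee cannot be improved. Even in the Euclidean norm, randomized methods need $\sqrt\kappa$ queries, up to logarithmic factors, to reach inverse-polynomial accuracy (Braverman et al., 2020).

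The remaining theorems show that these guarantees require randomization. The lower bounds must hold in polynomial dimension for this purpose, since the upper bounds depend on $\log d$.

**Theorem 6** *For every power of two $n\ge4$, there is a norm in dimension $d=O(n^5\log^3n)$ with the following property. For every deterministic method making at most $n-2$ queries, there are $b\ne0$ and a matrix $A$, $130$-conditioned from this norm to itself, for which the output satisfies*

$$\|\hat x-A^{-1}b\|\ge\tfrac16\|A^{-1}b\|.$$

**Theorem 7** *Let $\kappa\ge4$, $M\ge1$, $\mu=1$, $L=\kappa$ and $\mathcal X=\mathbb R^d$.*

*(a) There is a norm in dimension $\mathrm{poly}(\kappa,M)$ such that every deterministic method with $M$ gradient queries satisfies, for some $f\in\mathcal Q(1,\kappa)$,*

$$f(\hat x)-\min f\ge\Big(\frac{\kappa-2}{\kappa+2}\Big)^{2M}\big(f(0)-\min f\big)>0.$$

*(b) If $M\le\kappa/2$, there is a norm in dimension $\mathrm{poly}(\kappa)$ such that every deterministic learner with $x_1=0$ and $M$ queries per round satisfies, for some finite sequence in $\mathcal Q(1,\kappa)$,*

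$$\mathrm{Reg}_T^d\ge c\,\frac\kappa M\,LS_T>0,$$

*where $c>0$ is an absolute constant.*

Theorems 6 and 7 are proved in App. E.

*Remark 3.* For the norm in Theorem 6, Corollary 3 uses $O(\log^9n)$ queries, while deterministic methods need $n-1$. For the norm in Theorem 7(b), a regret guarantee of order $LS_T$ takes $\Omega(\kappa)$ deterministic queries per round, but only $\sqrt\kappa\,\mathrm{polylog}(\kappa)$ randomized ones.

## 4 RELATED WORKS

### 4.1 DYNAMIC REGRET AND ACCELERATION IN NORMED SPACES

Zhang et al. (2017) obtain squared-path-length bounds from multiple Euclidean gradient steps. Eshraghi & Liang (2020) carry this approach to mirror descent with a smooth regularizer. Both treat general smooth, strongly convex costs, whereas Corollary 5 is restricted to quadratics.

Accelerated methods in normed spaces depend on the uniform convexity of the space (d'Aspremont et al., 2018). For general smooth convex costs on $\ell_p$ balls, this dependence is necessary (Guzmán & Nemirovski, 2015). Diakonikolas & Guzmán (2021) obtain a square-root rate in general norms when the strongly convex part of the objective is known explicitly. In our setting it is unknown. Aguirre & Ostrovskii (2026) rule out acceleration under smoothness relative to entropy. To our knowledge, earlier guarantees for $\mathcal Q(\mu,L)$ that hold in all norms are linear in $\kappa$ or polynomial in $d$.

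### 4.2 LEARNING PRECONDITIONERS

For norms tied to a coordinate system, diagonal scaling is classical (Bauer, 1963), and so is the related change of density in $L_p$ (Johnson & Jones, 1978). Random products have been used to equilibrate matrices (Diamond & Boyd, 2017) and to fit preconditioners by multiplicative updates (Li, 2018). The closest algorithmic work is that of Jambulapati et al. (2023), who find near-optimal preconditioners in a prescribed family, such as the diagonal matrices. Theorem 2 starts from the norms alone, and we know of no earlier result of this kind for arbitrary norms.

Several of our tools have established sources. The function $E_s^N$ is a quadratic $K$-functional. Its integral is related to the logarithmic derivatives of interpolation scales studied by Jawerth et al. (1986) and Kalton (1992). Gaussian interpolation goes back to Slepian (1962). Lemma 9 is similar in spirit to the comparison inequality of Mourtada (2023) for the Wills functional. The lower bounds combine the resisting oracle of Nemirovsky & Yudin (1983) with norms defined along the branches of a tree, as in James (1974).

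## 5 CONCLUSION

We have shown that, for quadratic costs and linear systems, a condition number in any known norm gives the same randomized query complexity guarantee as a Euclidean one, up to polylogarithmic factors. Deterministic methods can be quadratically slower for the first problem and exponentially slower for the second. We have not optimized the power of the logarithm or analyzed running time and rounding errors. Our upper bounds make no claim about non-quadratic costs.

## A STANDARD FACTS

*Gaussian identities.* If $g\sim\mathcal N(0,\Sigma)$, $\Sigma\succ0$, and $\phi$ is Lipschitz, then

$$\mathbb E[g\phi(g)]=\Sigma\,\mathbb E\nabla\phi(g),\qquad \mathrm{Var}\,\phi(g)\le\mathbb E[\nabla\phi(g)^\top\Sigma\nabla\phi(g)].\tag{3}$$

Let $\Psi$ have a Lipschitz gradient, and let $\xi_\tau\sim\mathcal N(0,\tau\Sigma_1+(1-\tau)\Sigma_0)$ with $\Sigma_1\succ0$ and $\Sigma_0\succeq0$. The Gaussian interpolation formula is

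$$\mathbb E\Psi(\xi_1)-\mathbb E\Psi(\xi_0)=\frac12\int_0^1\mathbb E\,\mathrm{tr}\big[(\Sigma_1-\Sigma_0)\nabla^2\Psi(\xi_\tau)\big]d\tau.\tag{4}$$

*The polynomial $p$.* Bernstein's theorem states that a function analytic and bounded by 2 in the Bernstein ellipse of parameter $\rho>1$ has a degree-$m$ Chebyshev approximation with error at most $4\rho^{-m}/(\rho-1)$.

Suppose $|\mathrm{Im}\,\sigma|\le1/(8q)$. Either $|2\sigma|\le1/2$, or $\sigma$ makes an angle at most $\pi/(4q)$ with the real axis. In both cases $\mathrm{Re}(1+(2\sigma)^{2q})\ge3/4$. Hence $h_-$ is analytic and bounded by 2 in this strip. On $[-4\chi,4\chi]$ we may take $\rho=1+\Omega(1/(\chi q))$. This gives an even polynomial of degree $O(\chi q\Lambda)=O(\chi\Lambda^3)$ with error $e^{-\Lambda}$.

## B PROOF OF LEMMA 1

### B.1 KEY LEMMAS

The first lemma relates $\Psi_j$ to a simpler function, and the second compares Gaussian averages under an expansion of the coordinates. We omit the index $j$ and define

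$$\Gamma(x)=\int_{-4\Lambda}^\infty E_s^N(x)\,ds.$$

**Lemma 8** *The function $\Psi$ has a Lipschitz gradient, and $\|\frac12\nabla^2\Psi-\Theta\|_2\le\Lambda$ wherever the Hessian exists. If $\|\Theta\|_2\le2\Lambda$, then*

$$\big|\Gamma(x)-\Psi(x)-4\Lambda\|x\|_2^2\big|\le4de^{-\Lambda}\|x\|_2^2,\tag{5}$$

$$|\Gamma(x)-\Gamma(y)|\le8\Lambda\|x-y\|_2(\|x\|_2+\|y\|_2),\tag{6}$$

$$\int_{-4\Lambda}^\infty E^N_{s+\ln2}(x)\,ds\le\Gamma(x)-0.6\|x\|_2^2.\tag{7}$$

*Proof.* Write $E_s=E_s^N$ and

$$\bar E_s(x)=\|x\|_2^2-E_s(x)=\max_z\big\{2\langle x,z\rangle-\|z\|_2^2-e^{-2s}N(z)^2\big\}.$$

Both functions are squares of norms and are at most $\|x\|_2^2$. Since $\int\Pi_s\,ds=2\Lambda I$, the convex functions $\int E_s(\Pi_sx)ds$ and $\int\bar E_s(\Pi_sx)ds$ sum to $2\Lambda\|x\|_2^2$. This proves the first assertion.

By equation 1,

$$E_s(x)\le d\|e^{\Theta-sI}x\|_2^2,\qquad \bar E_s(x)\le\|e^{sI-\Theta}x\|_2^2.\tag{8}$$

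Let $\|x\|_2=1$. Write $x=x_s^-+\Pi_sx+x_s^+$, where $x_s^-$ and $x_s^+$ correspond to eigenvalues of $\Theta$ below $s-\Lambda$ and above $s+\Lambda$. Remove $x_s^-$ using the triangle inequality for $\sqrt{E_s}$, and then remove $x_s^+$ using the one for $\sqrt{\bar E_s}$. This gives

$$\big|E_s(x)-E_s(\Pi_sx)-\|x_s^+\|_2^2\big|\le2\sqrt{E_s(x_s^-)}+2\sqrt{\bar E_s(x_s^+)}.\tag{9}$$

In an eigenbasis of $\Theta$, with eigenvalues $\theta_i$, equation 8 yields

$$\int\sqrt{E_s(x_s^-)}\,ds\le\sqrt d\sum_i|x_i|\int_{\theta_i+\Lambda}^\infty e^{\theta_i-s}ds\le de^{-\Lambda}.$$

The same bound holds for $\int\sqrt{\bar E_s(x_s^+)}\,ds$. Moreover, $\Pi_s=0$ for $s<-3\Lambda$, and $\int_{-4\Lambda}^\infty\|x_s^+\|_2^2ds=x^\top(\Theta+3\Lambda I)x$. Integrating equation 9 proves equation 5.

Since $\Psi(x)\le3\Lambda\|x\|_2^2$, the norm $\sqrt\Gamma$ is at most $\sqrt{8\Lambda}\|\cdot\|_2$, which gives equation 6. Finally, equation 8 gives $E_s(x)\ge(1-4e^{-4\Lambda})\|x\|_2^2$ for $s\le-4\Lambda+\ln2$. This proves equation 7. $\square$

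**Lemma 9** *Let $g\sim\mathcal N(0,\Sigma)$ with $0\prec\Sigma\preceq I$, and let $P\succeq0$ satisfy $\Sigma P=P$. For a norm $N$, put $N^t(z)=N(e^{-tP}z)$. Then $\mathbb E E_s^{N^t}(g)$ is nonincreasing in $t$ for every $s$.*

*Proof.* We have $E_s^{N^t}(g)=\min_z\{\|g-e^{tP}z\|_2^2+e^{-2s}N(z)^2\}$. Let $\pi(g)=e^{tP}z^*$, where $z^*$ is the unique minimizer. The map $\pi$ is the proximal map of an even convex function. It is therefore odd and 1-Lipschitz, with a symmetric Jacobian satisfying $0\preceq\nabla\pi\preceq I$ almost everywhere. By the envelope theorem and dominated convergence,

$$\frac d{dt}\mathbb E E_s^{N^t}(g)=-2\,\mathbb E\langle g-\pi,P\pi\rangle.$$

Let $w$ be an eigenvector of $P$ with positive eigenvalue, so that $\Sigma w=w$. Since $\mathbb E\pi=0$, equation 3 gives

$$\mathbb E\langle\pi,w\rangle^2\le\mathbb E\,w^\top(\nabla\pi)^2w\le\mathbb E\,w^\top(\nabla\pi)w=\mathbb E\langle g,w\rangle\langle\pi,w\rangle.$$

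Summing over an eigenbasis of $P$, weighted by its eigenvalues, shows that $\mathbb E\langle g-\pi,P\pi\rangle\ge0$. $\square$

### B.2 PROOF OF THE LEMMA

**Step 1: the coordinates stay bounded.** Initially $\Theta_X=-\frac12(\ln d)I$ and $\Theta_Y=0$. Suppose that $\|\Theta\|_2\le2\Lambda$ on the side being updated. Lemma 8 gives $\|W-\Theta\|_2\le\Lambda$ and $\|W\|_2\le3\Lambda$.

The new matrix $e^{\Theta'}$ has the same singular values as $e^{(1-\eta)\Theta}(e^{\eta\Theta}e^{-\eta W})$. By the exponential series, the factor in parentheses and its inverse have norm at most $1+\eta\Lambda+(5\eta\Lambda)^2\le e^{2\eta\Lambda}$. Hence

$$\|\Theta'\|_2\le2(1-\eta)\Lambda+2\eta\Lambda=2\Lambda.$$

**Step 2: the norms distinguish the two ends of the spectrum.** All constructions commute with orthogonal changes of coordinates on either side. For the analysis, we may therefore assume $B=\mathrm{diag}(\sigma_i)$.

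We identify a function $a$ of the singular values with the diagonal matrix $a(B)$. For standard Gaussian $g$, write

$$|a|^2=\sum_ia(\sigma_i)^2,\qquad \Gamma_j[a]=\mathbb E\Gamma_j(ag),\qquad \Psi_j[a]=\mathbb E\Psi_j(ag).$$

Put $\omega=\Lambda/q$, $Z=|h_+|^2+|h_-|^2$ and $\bar Z=Z+e^{-\Lambda}$. The assumption $F(B)\le e^{2\Lambda}$ implies $\sigma_i\le2\chi e^\omega\le4\chi$.

If $\|U\|_2\le1$ and $N'(Uz)\le N(z)/2$ for all $z$, then testing the minimum in equation 2 at $Uz$ gives

$$E_s^{N'}(Ux)\le E^N_{s+\ln2}(x).\tag{10}$$

For the upper end, let $U_+=B/(2\chi e^\omega)$. By equation 1, equation 10 applies with $N=N_X$ and $N'=N_Y$. Integrating and using equation 7,

$$\Gamma_Y[U_+h_+]\le\Gamma_X[h_+]-0.6|h_+|^2.\tag{11}$$

For the lower end, let $\sigma_0=e^{-\omega}/2$ and factor

$$\sigma_0B^{-1}=U_-e^P,\qquad U_-(\sigma)=\min\{\sigma_0/\sigma,1\},\qquad P(\sigma)=\max\{\ln(\sigma_0/\sigma),0\}.$$

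By equation 1, $N_X(U_-z)\le\frac12N_Y(e^{-P}z)$. Let $\hat h$ equal 1 for $\sigma<\sigma_0$ and $h_-$ otherwise. The covariance $\hat h^2$ satisfies the assumptions of Lemma 9. Equation 10 and that lemma give

$$\mathbb E E_s^{N_X}(U_-\hat hg)\le\mathbb E E_{s+\ln2}^{N_Y(e^{-P}\cdot)}(\hat hg)\le\mathbb E E_{s+\ln2}^{N_Y}(\hat hg).$$

Integrating, and using equation 7 and $\hat h\ge h_-$,

$$\Gamma_X[U_-\hat h]\le\Gamma_Y[\hat h]-0.6|h_-|^2.\tag{12}$$

**Step 3: the expected update is a descent direction.** At each singular value,

$$|U_+h_+-h_+|\le2\omega h_++e^{-\Lambda},\qquad |U_-\hat h-\hat h|\le2\omega h_-+e^{-\Lambda}.$$

For the first bound, either $\sigma\ge2\chi e^{-\omega}$ and $1-U_+\le2\omega$, or $h_+\le e^{-\Lambda}$. For the second, the left side vanishes below $\sigma_0$, we have $1-U_-\le2\omega$ up to $e^\omega/2$, and $h_-\le e^{-\Lambda}$ beyond that. In addition, $\hat h$ and $p$ are within $e^{-\Lambda}$ of $h_-$.

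Since $\sqrt d\,e^{-\Lambda}\le\omega e^{-\Lambda/2}$, each of these differences has norm $|\cdot|$ at most $O(\omega)\sqrt{\bar Z}$. By equation 6 and the Cauchy–Schwarz inequality, exchanging the corresponding filters changes $\Gamma_j[\cdot]$ by $O(\Lambda\omega)\bar Z$.

We make these exchanges in equations 11 and 12, add them, and apply equation 5. The terms $4\Lambda\|x\|_2^2$ cancel, leaving

$$\big(\Psi_X[h_+]-\Psi_X[p]\big)-\big(\Psi_Y[h_+]-\Psi_Y[p]\big)\ge0.6Z-O(\Lambda\omega+de^{-\Lambda})\bar Z.$$

Let $W_j$ denote the update computed if side $j$ is selected. By equation 4,

$$\Psi_j[h_+]-\Psi_j[p]=\mathbb E\,\mathrm{tr}\big[(h_+^2-p^2)W_j\big].$$

Replacing $p^2$ by $h_-^2$ costs another $O(\Lambda\omega)\bar Z$, because $\|W_j\|_2\le3\Lambda$. All implied constants are absolute, and $\Lambda\omega\le1/C_0$. The total error is thus at most $0.1\bar Z$, and

$$\mathbb E\,\mathrm{tr}\big[(h_+^2-h_-^2)(W_X-W_Y)\big]\ge Z/2-e^{-\Lambda}.\tag{13}$$

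**Step 4: the second-order term is small.** Let $(G,W)$ be $(G_X,-W_X)$ or $(G_Y,W_Y)$, according to the selected side. Along the update, the squared singular values are the eigenvalues $\lambda_i$ of $G(t)=e^{tW}Ge^{tW}$, for $0\le t\le\eta$. With $k_\pm(\lambda)=h_\pm(\sqrt\lambda)^2$,

$$\dot F=2q\,\mathrm{tr}\big[W(k_+-k_-)(G(t))\big].$$

For $k=k_\pm$, the divided-difference formula for the derivative of a matrix function gives, in an eigenbasis of $G(t)$,

$$\frac d{dt}\mathrm{tr}[Wk(G(t))]=\sum_{i,l}W_{il}^2(\lambda_i+\lambda_l)\frac{k(\lambda_i)-k(\lambda_l)}{\lambda_i-\lambda_l},$$

with equal eigenvalues treated by continuity. The function $\ln k$ is $q$-Lipschitz in $\ln\lambda$, and $\tanh(qa)\le q\tanh a$ for $a\ge0$. Therefore

$$\frac{|k(\lambda_i)-k(\lambda_l)|}{k(\lambda_i)+k(\lambda_l)}\le q\,\frac{|\lambda_i-\lambda_l|}{\lambda_i+\lambda_l}.$$

It follows that $|\ddot F|\le4q^2\|W\|_2^2\,\mathrm{tr}(k_++k_-)(G(t))$. Each eigenvalue changes by a factor at most $e^{6\eta\Lambda}$, so this trace is at most $e^{6q\eta\Lambda}Z\le2Z$.

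Taylor's formula, averaged over the two sides, and equation 13 give

$$\mathbb EF(B')\le F(B)-q\eta(Z/2-e^{-\Lambda})+36q^2\eta^2\Lambda^2Z=F(B)-q\eta(Z/4-e^{-\Lambda}).$$

By Step 1 and equation 1, $\sigma_i\ge e^{-4\Lambda}/\sqrt d$. Thus $u=(2\sigma_i)^{-2q}\le e^{9q\Lambda}$, and

$$\ln(1+u)\le\big(1+\ln(1+u)\big)\frac u{1+u}\le11q\Lambda\,h_-(\sigma_i)^2.$$

Hence $F(B)\le11q\Lambda Z$. Since $\nu=\eta/(44\Lambda)$ and $44q\Lambda e^{-\Lambda}\le e^{-\Lambda/2}$, the lemma follows. $\square$

## C PROOFS OF THEOREM 2 AND COROLLARY 3

Let $F_k$ be the value of $F$ after $k$ iterations. Initially $N_X\le\|\cdot\|_2\le N_Y$, so $\|B\|_2\le\chi$. The last estimate in App. B then gives $F_0\le d(1+11q\Lambda)\le e^\Lambda$.

Let $\zeta$ be the first $k$ with $F_k>e^{2\Lambda}$. Lemma 1 gives

$$\mathbb EF_{\min(n_0,\zeta)}\le F_0+n_0\nu e^{-\Lambda/2}\le2e^\Lambda,$$

so $\mathbb P(\zeta\le n_0)\le2e^{-\Lambda}$. By induction, it also gives

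$$\mathbb E\big[F_{n_0}\mathbf 1\{\zeta>n_0\}\big]\le(1-\nu)^{n_0}F_0+e^{-\Lambda/2}\le2e^{-\Lambda/2}.$$

By Markov's inequality, $F_{n_0}<\ln2$ except with probability $5e^{-\Lambda/2}\le\delta$. There are $O(\Lambda^6)$ iterations, each using $O(\chi\Lambda^3)$ queries. This proves Theorem 2.

For Corollary 3, apply conjugate gradients, started at zero, to the normal equations of $Bz=R_Y^{-1}b$. On the event of Theorem 2, the standard estimate is

$$\|B(z_k-z^*)\|_2\le2\Big(\frac{4\chi-1}{4\chi+1}\Big)^k\|Bz^*\|_2.$$

Converting this to a relative error in $N_X$ loses a factor at most $4\chi\sqrt d\,e^{4\Lambda}$. Hence $k=O(\chi(\Lambda+\log(1/\epsilon)))$ suffices, and we output $R_Xz_k$. $\square$

## D PROOFS OF THEOREM 4 AND COROLLARY 5

The matrix $A=(H/\mu)^{1/2}$ is $\sqrt\kappa$-conditioned from the given norm to the Euclidean norm. On the Euclidean side, $\Theta_Y=0$ and $\Psi_Y=0$. Thus $R_Y$ remains the identity, and no sample is needed on that side. On the other side, RRL needs only products with $G_X=R_X^\top HR_X/\mu$. These are available from $Hw=\nabla f(w)-\nabla f(0)$.

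Theorem 2 gives $\frac\mu4I\preceq R_X^\top HR_X\preceq4LI$, so we take $r(x)=\frac12\|R_X^{-1}x\|_2^2$.

In the inner-product norm $\|R_X^{-1}\cdot\|_2$, the cost has condition number at most $16\kappa$. After $k$ steps, the accelerated projected gradient method reduces the optimality gap by a factor $2(1-1/(4\sqrt\kappa))^k$ (Beck, 2017, Theorem 10.42). This proves Theorem 4.

For Corollary 5, run this method on $f_t$ from $x_t$ with $\epsilon=\delta=1/(16\kappa)$. Let $x_{t+1}$ be the better of the output and $x_t$. For a quadratic, the two gradients determine this comparison. With $\Delta_t=f_t(x_t)-f_t(x_t^*)$, strong convexity gives

$$\mathbb E\|x_{t+1}-x_t^*\|^2\le\frac2\mu(\epsilon+\delta)\,\mathbb E\Delta_t=\frac{\mathbb E\Delta_t}{4L}.$$

Smoothness and Young's inequality give

$$\Delta_t\le\frac{\|\nabla f_t(x_t^*)\|_*^2}{2L}+2L\|x_t-x_{t-1}^*\|^2+2L\|x_t^*-x_{t-1}^*\|^2.$$

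After summing and taking expectations, the middle terms contribute at most $\frac12\mathbb E\,\mathrm{Reg}_T^d$. Rearranging proves the corollary. $\square$

## E PROOFS OF THEOREMS 6 AND 7

### E.1 KEY LEMMA

Let $I_k$ be the projection of $\mathbb R^n$ onto its first $k$ coordinates.

**Lemma 10** *Let $\ell\ge n$ and $0<\varepsilon<1/2$. For some $m=O(\ell\varepsilon^{-2}\log(\ell/\varepsilon))$, there is a family $\mathcal V$ of $m\times n$ matrices $V=(v_1,\dots,v_n)$ with orthonormal columns such that:*

*(a) For any $V,V'\in\mathcal V$, there is $k\in\{0,\dots,n\}$ for which $\|v_i-v_i'\|_2\le\varepsilon$ for $i\le k$, and all entries of $V'^\top V-I_k$ have absolute value at most $\varepsilon$.*

*(b) A member of $\mathcal V$ can be chosen one column at a time, with each column orthogonal to any $\ell$ vectors specified at that time.*

*Proof.* Take an $m$-ary tree of depth $n$. Label the children of each internal node by an independent, uniformly random orthonormal basis of $\mathbb R^m$. There are at most $2m^n$ labels. Two distinct labels have absolute inner product above $\varepsilon/2$ with probability at most $2e^{-m\varepsilon^2/8}$. For the stated $m$, a union bound gives a labeling with no such pair.

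Let $\mathcal V$ consist of all orthonormal tuples whose columns are within $\varepsilon/4$ of the successive labels on a branch. Then (a) holds, with $k$ the length of the common part of the two branches.

For (b), the specified vectors and the earlier columns span a space of dimension at most $2\ell$. Some child of the current node has squared projection at most $2\ell/m$ onto this space. Removing that projection and normalizing moves its label by at most $2\sqrt{\ell/m}\le\varepsilon/4$. $\square$

### E.2 PROOF OF THEOREM 6

Let $n=2^a$. For $u\in\mathbb R^n$, put $(\partial u)_i=u_i-u_{i-1}$ with $u_0=0$, and define

$$[u]_j=\|\partial u\|_1+2^{-j}\|u\|_1,\qquad 0\le j\le a.$$

Since $\|u\|_\infty\le\|\partial u\|_1\le2\|u\|_1$, we have

$$\|u\|_1/n\le[u]_j\le3\|u\|_1,\qquad [I_ku]_j\le2[u]_j.\tag{14}$$

For a matrix $\mathbf u=(u^0,\dots,u^a)$ with columns in $\mathbb R^n$, let

$$[\mathbf u]=\sum_j[u^j]_j,\qquad \mathcal C\mathbf u=(\partial u^a,u^0,\dots,u^{a-1}).$$

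Consecutive norms satisfy $\frac12[u]_j\le[u]_{j+1}\le[u]_j$. Also, $[u]_0/\|u\|_1\in[1,3]$ and $[u]_a/\|\partial u\|_1\in[1,2]$. Hence $\frac12[\mathbf u]\le[\mathcal C\mathbf u]\le3[\mathbf u]$.

Apply Lemma 10 with $\ell=n(a+1)$ and $\varepsilon=1/(3n^2)$. The space $\mathbb R^{m\times(a+1)}$ has dimension $O(n^5\log^3n)$. On it, define

$$\|x\|=\max\Big\{\sup_{V\in\mathcal V}[V^\top x],\ \|x\|_F/n\Big\},$$

where $\|\cdot\|_F$ is the Frobenius norm. Lemma 10(a) and equation 14 give $[V'^\top V\mathbf u]\le(2+3n^2\varepsilon)[\mathbf u]$ and $\|V\mathbf u\|_F\le n[\mathbf u]$. Therefore $\|V\mathbf u\|\le3[\mathbf u]$. The mutually inverse maps

$$A_Vx=x+V(\mathcal C-I)(V^\top x),\qquad A_V^{-1}x=x+V(\mathcal C^{-1}-I)(V^\top x)$$

thus have norms at most 13 and 10. So $A=10A_V$ is 130-conditioned.

The adversary first chooses $v_1$ and announces $b=10(v_1,0,\dots,0)$. After query $k$, it chooses $v_{k+1}$ orthogonal to all columns of the first $k$ queries. We treat the output as query $n-1$.

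For the $k$-th query $x$, the matrix $V^\top x$ vanishes below row $k$. Both $\mathcal C$ and its transpose extend this support by at most one row. The answer therefore depends only on $v_1,\dots,v_{k+1}$, and the adversary is consistent.

The solution is $x^*=V(0,\dots,0,\mathbf 1)$, and $\|x^*\|\le3[\mathbf 1]_a=6$. Since $v_n$ is orthogonal to the output, the last column of $V^\top(\hat x-x^*)$ has last entry $-1$. Hence $\|\hat x-x^*\|\ge1$. $\square$

### E.3 PROOF OF THEOREM 7

**The costs.** Put $K=\kappa/2$, $\gamma=(K-1)/(K+1)$ and $\beta=(K-1)/2$. For a length $n$ chosen below, define a tridiagonal matrix $\Xi$ by

$$u^\top\Xi u=u_1^2+\sum_{i=2}^n\phi(u_{i-1},u_i),\qquad \phi(a,b)=\frac{(b-\gamma a)^2}{1-\gamma^2}.$$

The following inequalities hold:

$$\phi(a,b)\le Kb^2+\beta(a^2-b^2),\qquad b^2\le K\phi(a,b)+\beta(a^2-b^2),\qquad b^2\le a^2+\phi(a,b).\tag{15}$$

Their slacks are $\frac{\gamma(a+b)^2}{1-\gamma^2}$, $\frac{\gamma(a-b)^2}{(1-\gamma)^2}$ and $\frac{(a-\gamma b)^2}{1-\gamma^2}$, respectively. Summing along the chain gives $I/K\preceq\Xi\preceq KI$ and $u^\top\Xi u\ge u_n^2$. Let $H_V=I+V(\Xi-I)V^\top$.

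**The norm.** Suppose first that $V$ and $V''$ share their first $k$ columns and that their remaining columns are mutually orthogonal. We claim that $H_{V''}\preceq KH_V$. For $k=0$, this follows from the bounds on $\Xi$.

For $k\ge1$, let $u_1,\dots,u_k$ be the shared coordinates of a vector. Apply the first inequality in equation 15 along the remaining columns of $V''$, and the second along those of $V$. Outside the shared part, the form $H_{V''}$ is then at most $K$ times the form $H_V$, plus $2\beta u_k^2=(K-1)u_k^2$. By the third inequality, the shared part of the form is at least $u_k^2$. This proves the claim.

Apply Lemma 10 with $\ell=n$ and $\varepsilon=1/(6Kn)$. Given $V,V'\in\mathcal V$, form $V''$ from the first $k$ columns of $V$ and the orthonormal polar factor of $(I-VV^\top)(v'_{k+1},\dots,v'_n)$. Lemma 10(a) gives $\|V'-V''\|_2\le3n\varepsilon$, so $\|H_{V'}-H_{V''}\|_2\le6Kn\varepsilon=1$. Consequently,

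$$H_{V'}\preceq KH_V+I\preceq\kappa H_V.$$

Define $\|x\|^2=\kappa^{-1}\sup_{V\in\mathcal V}x^\top H_Vx$. Every $H_V$ satisfies Definition 2 with $\mu=1$ and $L=\kappa$. So does the identity matrix: we have $H_V\preceq KI$, and Lemma 10(b) provides a $V$ orthogonal to any given $x$.

**Part (a).** Take $n=M+1$ and $f(x)=\frac12x^\top H_Vx-\langle v_1,x\rangle$. Its minimizer is $x^*=\sum_i\gamma^{i-1}v_i$, with $x^{*\top}H_Vx^*=1$ and $f(0)-f(x^*)=1/2$.

After query $k$, choose $v_k$ orthogonal to the first $k$ queries, treating the output as query $n$. Since $\Xi$ is tridiagonal, answer $k$ depends only on $v_1,\dots,v_k$. The output is orthogonal to $v_n$, so

$$f(\hat x)-f(x^*)\ge\tfrac12\langle v_n,\hat x-x^*\rangle^2=\tfrac12\gamma^{2M}.$$

As $\gamma=(\kappa-2)/(\kappa+2)$, this proves (a).

**Part (b).** Take $n=2\lceil K\rceil$, $T_0=\lfloor K/M\rfloor\ge1$ and $T=T_0+1$. Use the costs

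$$f_t(x)=\tfrac12x^\top H_Vx-\frac t{T_0}\langle v_1,x\rangle\quad(t\le T_0),\qquad f_T(x)=\tfrac12\|x-x^*\|_2^2.$$

The minimizers are $(t/T_0)x^*$ for $t\le T_0$, followed by $x^*$. Hence $0<S_T=\|x^*\|^2/T_0\le1/T_0$.

At most $n/2$ queries precede the decision $x_T$. Answer them as in (a), and choose all remaining columns orthogonal to these queries and to $x_T$. Then

$$\mathrm{Reg}_T^d\ge\tfrac12\|x_T-x^*\|_2^2\ge\tfrac12\sum_{i>n/2}\gamma^{2(i-1)}\ge\tfrac12K\gamma^{2n}.$$

For $K\ge2$, the factor $\gamma^{2n}$ is bounded below by a positive absolute constant. Since $L=2K$ and $1/S_T\ge T_0\ge\kappa/(4M)$, this proves (b). $\square$
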